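# On the gap between the turnpike rates of finite and infinite horizon optimal trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct undiscounted optimal control problems on $\mathbb R^4$, with real analytic data in discrete time and polynomial data in continuous time, whose infinite horizon optimal trajectories converge at an algebraic rate, while the leaving arcs on long finite horizons decay only logarithmically. In discrete time, for any given integer $m\ge2$, the worst case time which optimal trajectories spend outside an $\varepsilon$-neighborhood of the turnpike is of order $\varepsilon^{-2m}$ on the infinite horizon, whereas on finite horizons its logarithm is of order $\varepsilon^{-(2m-2)}$. We also show that at most one exponential can be lost for unconstrained, fully actuated $C^2$ problems in discrete time which satisfy a twist condition and boundedness assumptions.

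**Keywords:** turnpike property, leaving arc, convergence rate, lower bound

## 1 Introduction

An optimal control problem has the turnpike property if its optimal trajectories are close to an equilibrium for all but a bounded amount of time, however long the horizon is. The notion comes from mathematical economics [7] and is by now a standard tool in control, see the surveys [8, 18]. On a finite horizon, the time away from the equilibrium typically consists of an entry arc and a leaving arc. On the infinite horizon only the entry arc remains.

Grüne, Kellett and Weller [10] proved that, under boundedness assumptions, the robust turnpike properties of the undiscounted finite and infinite horizon problems are equivalent. They also gave a version with transient estimates, and for coercive linear quadratic problems they deduced exponential rates on finite horizons. The input to these results is information on all *approximately* optimal infinite horizon trajectories. One would like to need less. If the data are regular and the *optimal* infinite horizon trajectories converge at a known rate, does a comparable rate hold on finite horizons?

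The available estimates suggest that it might. A long optimal trajectory resembles the concatenation of two infinite horizon solutions, one in forward and one in reverse time [2], and the exponential turnpike theorems in [6, 17] bound both arcs with a common rate. The asymmetric estimate in [15] gives the two arcs different amplitudes, but still the same rate. Slower, algebraic estimates are known for problems with drifting coordinates [16] and for infinite dimensional oscillating systems [20]. We do not know of an earlier problem with analytic data in which one arc decays algebraically and the other more slowly than every power.

This paper provides such problems. For each integer $m\ge2$ we construct a fully actuated real analytic problem on $\mathbb R^4$, with a stage cost which is strongly convex in the control, to which the undiscounted equivalence theorems of [10] apply. Its infinite horizon optimal trajectories satisfy $|x(k)|\le Ck^{-1/(2m)}$. In contrast, for all large $N$, every optimal trajectory of horizon $N$, from any initial state, satisfies

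$$\frac{c}{(\log (j+2))^{1/(2m-2)}}\le |x(N-j)|\le \frac{C}{(\log (j+2))^{1/(2m-2)}},\qquad 0\le j\le \frac{N}{(\log N)^4}.$$

The upper bound has the form of the transient estimate in [10], which is therefore attained up to constant factors on this part of the horizon. An infinite horizon transient of length $T$ becomes a finite horizon transient of length $\exp(cT^{1-1/m})$. This is close to the worst possible. For fully actuated problems with a twist condition and the boundedness assumptions of [10] we prove an upper bound which is exponential in $T$.

The construction uses several known ideas. Up to a telescoping term, the cost is the action of Freidlin and Wentzell [9]. The exponentially small controls on which it relies exploit the canard phenomenon of slow–fast systems [5], here on a torus as in [12]. The system is stable because the logarithm of the radius is coupled to an angle which is trapped in an interval of length $\pi$, a device which also appears in the planar example in [19, Section 3]. Stable polynomial vector fields without local analytic Lyapunov functions are given in [1, 3, 14]. Those results concern certificates of stability and do not address optimal trajectories.

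Section 2 fixes the setting and recalls the results of [10]. The general upper bound is proved in Section 3. Section 4 introduces the control system behind the examples. The lower bound is proved for discrete time in Section 5 and for continuous time in Section 6, and Section 7 contains closing remarks.

## 2 Setting and preliminaries

We study the unconstrained problems

$$\underset{u}{\text{minimize}}\quad J_N(x_0,u):=\sum_{k=0}^{N-1}\ell(x(k),u(k)), \tag{2.1}$$

$$x(k+1)=F(x(k))+u(k),\qquad x(0)=x_0, \tag{2.2}$$

with $x(k),u(k)\in\mathbb R^d$ and $N\in\mathbb N=\{1,2,\dots\}$ or $N=\infty$, where $J_\infty:=\limsup_{N\to\infty}J_N$. We write $V_N(x_0):=\inf_uJ_N(x_0,u)$ and call a trajectory $\delta$-optimal if $J_N(x_0,u)\le V_N(x_0)+\delta$. The turnpike is always the origin, $|\cdot|$ is the Euclidean norm, and $\mathcal K$ and $\mathcal{KL}$ are the usual classes of comparison functions [13]. The letters $c$ and $C$ denote positive constants which may change from line to line.

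**Definition 2.1:** (turnpike times) Let $\delta\ge0$, $\varepsilon>0$ and let $\mathbb X_b\subset\mathbb R^d$ be bounded. Then $C^{fin}_{\delta,\varepsilon,\mathbb X_b}$ is the supremum of
$$\#\{k\in\{0,\dots,N\}\mid |x(k)|\ge\varepsilon\}$$
over all $N\in\mathbb N$ and all $\delta$-optimal trajectories of horizon $N$ starting in $\mathbb X_b$. The corresponding supremum for $N=\infty$ is denoted by $C^\infty_{\delta,\varepsilon,\mathbb X_b}$.

The robust turnpike properties of [10] require these numbers to be finite for all $\delta,\varepsilon>0$ and all $\mathbb X_b$. The robust $\mathcal{KL}$-turnpike properties require the following estimates on every bounded set.

**Definition 2.2:** (transient estimates) Let $\phi\in\mathcal{KL}$, $\omega\in\mathcal K$, and let $\gamma(0),\gamma(1),\dots$ decrease strictly to $0$. The infinite horizon estimate holds on $\mathbb X_b$ if, for all $\delta>0$, all $\delta$-optimal infinite horizon trajectories starting in $\mathbb X_b$ satisfy
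$$|x(k)|\le\phi(|x_0|,k)+\omega(\delta),\qquad k\ge0. \tag{2.3}$$
The finite horizon estimate holds if, for all $N\in\mathbb N$, the corresponding trajectories of horizon $N$ satisfy
$$|x(k)|\le\phi(|x_0|,k)+\omega\big(\delta+\gamma(N)+\gamma(N-k)\big),\qquad 0\le k\le N. \tag{2.4}$$

The next two conditions are Assumptions 3.3 and 5.3 of [10].

**Assumption 2.3:** (i) The functions $V_N$, $N\in\mathbb N\cup\{\infty\}$, are uniformly bounded on bounded sets.

(ii) For each $\Theta>0$, one bounded set contains all trajectories of all horizons with $J_N(x_0,u)\le\Theta$.

**Assumption 2.4:** There is $K\in\mathbb R$ such that on each bounded set $|V_N-V_\infty-K|\le\rho(N)$ for a sequence $\rho$ decreasing strictly to $0$.

Under Assumption 2.3 the two robust turnpike properties are equivalent [10, Theorem 3.4]. If Assumption 2.4 holds as well, so are the two robust $\mathcal{KL}$-turnpike properties [10, Theorem 5.5], and the proof leads from (2.3) to (2.4) with the same $\phi$ and $\omega$ and with $\gamma=\rho$. Our question is what can be said on finite horizons from $\phi$ alone. The proofs below do not use the two theorems.

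## 3 An upper bound

We express the cost in terms of consecutive states by $L(x,y):=\ell(x,y-F(x))$ and write $\partial_1L$ and $\partial_2L$ for the partial gradients.

**Assumption 3.1:** $L$ is of class $C^2$, and for each ball $B$ there is $\sigma>0$ such that
$$|\partial_1L(x,y)-\partial_1L(x,y')|\ge\sigma|y-y'|\qquad\text{for all }x,y,y'\in B.$$

This is a version of the twist condition of Aubry–Mather theory [4]. It holds whenever
$$\ell(x,u)=|u|^2+\ell_1(x)+\ell_2(F(x)+u) \tag{3.1}$$
with $F,\ell_1,\ell_2\in C^2$ and an everywhere invertible Jacobian $F'$, since then $\partial_1L(x,y)=\nabla\ell_1(x)-2F'(x)^T(y-F(x))$. Under this condition a Gronwall argument for the Euler–Lagrange equation limits the loss to one exponential.

**Theorem 3.2:** Let Assumptions 2.3 and 3.1 hold and let $\phi\in\mathcal{KL}$. Suppose that each $x_0$ admits an infinite horizon optimal trajectory with $|x(k)|\le\phi(|x_0|,k)$ for all $k$. Then for each $\delta\ge0$ and each bounded $\mathbb X_b$ there are $S,A\ge1$ such that
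$$C^{fin}_{\delta,\varepsilon,\mathbb X_b}\le\varepsilon^{-2}A^{T} \tag{3.2}$$
for all $\varepsilon\in(0,1]$ and $T\in\mathbb N$ with $\phi(S,T)\le\varepsilon/2$.

**Proof.** By Assumption 2.3, the $\delta$-optimal trajectories starting in $\mathbb X_b$ stay in a ball of some radius $S\ge1$ around $0$. Fix such a trajectory, of horizon $N$. The constants below do not depend on it, nor on $N$, $\varepsilon$ or $T$. By dynamic programming,
$$g(x,y):=L(x,y)+V_\infty(y)-V_\infty(x)$$
is nonnegative and vanishes along infinite horizon optimal trajectories. The numbers $g_k:=g(x(k),x(k+1))$ satisfy
$$\sum_{k=0}^{N-1}g_k=J_N(x_0,u)+V_\infty(x(N))-V_\infty(x_0)\le C. \tag{3.3}$$

Let $\xi\in(0,1]$ and let $x^-,x,x^+$ have norm at most $\phi(S,0)$, which is at least $S$. We claim that
$$g(x^-,x)\le\xi^2,\quad g(x,x^+)\le\xi^2\quad\Longrightarrow\quad|\partial_2L(x^-,x)+\partial_1L(x,x^+)|\le C\xi. \tag{3.4}$$
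Indeed, $G(y):=g(x^-,y)+g(y,x^+)$ is nonnegative and differs from $L(x^-,y)+L(y,x^+)$ by a constant. A step of length $\xi$ from $x$ against the gradient gives $0\le2\xi^2-\xi|\nabla G(x)|+C\xi^2$, which is (3.4).

Now let $1\le i\le N-T$ and assume $g_k\le\xi^2$ for $k=i-1,\dots,i+T-1$. Let $y(k)$, $k\ge i$, be the infinite horizon optimal trajectory from $y(i)=x(i)$ given by the hypothesis, and put $y(i-1):=x(i-1)$. For $k=i,\dots,i+T-1$ we can apply (3.4) to both sequences. With $e_k:=|x(k)-y(k)|$, Assumption 3.1 and the Lipschitz continuity of $\nabla L$ on balls yield
$$\sigma e_{k+1}\le|\partial_1L(x(k),x(k+1))-\partial_1L(x(k),y(k+1))|\le C(\xi+e_{k-1}+e_k).$$
Since $e_{i-1}=e_i=0$, we get $e_{i+T}\le\xi A_0^T$ for a constant $A_0\ge1$. For $\xi:=\varepsilon A_0^{-T}/4$ this implies $|x(i+T)|<\varepsilon$.

Hence for each $k\ge T+1$ with $|x(k)|\ge\varepsilon$, one of $g_{k-T-1},\dots,g_{k-1}$ exceeds $\xi^2$. By (3.3), the number of all $k$ with $|x(k)|\ge\varepsilon$ is at most $(T+1)(1+C\xi^{-2})$. This gives (3.2). $\square$

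## 4 A system with cheap but slow escape

Fix an integer $m\ge2$ and put
$$q:=2m-2,\qquad R:=e^{2\pi}.$$
In this section all constants depend only on $m$. We identify $\mathbb R^4$ with $\mathbb C^2$. For $z=(z_1,z_2)$ let
$$a=|z|^{2m},\qquad b=\operatorname{Im}z_1\cdot\operatorname{Im}z_2,\qquad D=|z_1|^2-|z_2|^2,$$
$$h(z):=\Big((b-a-D+\mathrm i a)\,z_1,\ (b-a+D+\mathrm i b)\,z_2\Big). \tag{4.1}$$
In real coordinates, $h$ is a polynomial vector field of degree $2m+1$ with integer coefficients. We denote its flow by $\Phi_t$ and from now on use the time-one map $F:=\Phi_1$ in (2.2).

We will also need the equations
$$\dot z=h(z)+\nu z,\qquad\nu\in\mathbb R. \tag{4.2}$$
Along their solutions, each of $z_1$ and $z_2$ vanishes either identically or nowhere. Writing $z_1=r_1e^{\mathrm i\theta}$ and $z_2=r_2e^{\mathrm i\psi}$ with real valued angles, we obtain
$$\begin{aligned}\dot r_1&=(b-a-D+\nu)r_1,&\dot\theta&=a,\\ \dot r_2&=(b-a+D+\nu)r_2,&\dot\psi&=b=r_1r_2\sin\theta\sin\psi.\end{aligned} \tag{4.3}$$
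The cone $\mathcal C:=\{r_1=r_2\}$ is invariant. The distance from $z$ to $\mathcal C$ is $\Delta(z):=|r_1-r_2|/\sqrt2$, and it is attained at a point of norm at most $|z|$.

The idea of the construction is as follows. For $\nu=0$, the quantity $\log|z|$ changes on $\mathcal C$ exactly like $\psi-\theta$. The angle $\theta$ keeps increasing, while $\psi$ cannot cross the multiples of $\pi$, so $z$ decays. Near the origin, however, $\psi$ is much faster than $\theta$ and comes exponentially close to these barriers. Tiny controls can push it across one barrier per half turn of $\theta$. This cancels the decay but produces no net growth. Growth has to be paid for at quadratic cost, and it is cheapest when spread over a very long time. The four lemmas of this section make this precise.

**Lemma 4.1:** (i) For all $z$ and $t>0$,
$$|\Phi_t(z)|\le\phi(|z|,t)\le R\,t^{-1/(2m)},\qquad\phi(r,t):=\frac{e^\pi r}{(1+2me^{-2\pi m}r^{2m}t)^{1/(2m)}}. \tag{4.4}$$
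For $\nu\le0$, the solutions of (4.2) satisfy $|z(t)|\le e^{\pi+\nu t}|z(0)|$ for $t\ge0$.

(ii) $F$ is real analytic, $F'$ is invertible everywhere, and $|F|\le R$. The function $\Delta$ is nonincreasing along $\Phi_t$. There is $c_1\in(0,1)$ such that for $|z|\le R+1$,
$$\|F'(z)\|\le1+C|z|^2,\qquad\Delta(F(z))\le(1-c_1|z|^2)\Delta(z). \tag{4.5}$$

**Proof.** (i) Let $B(t):=\int_0^tb\,ds$. If $z_1$ or $z_2$ vanishes, then $B=0$. Otherwise $B(t)=\psi(t)-\psi(0)$, and the multiples of $\pi$ are constant solutions of the equation for $\psi$. In both cases $|B|\le\pi$. For $z\ne0$, (4.3) gives
$$\tfrac{d}{dt}\log|z|=b-a-D^2/|z|^2+\nu\le b-a+\nu.$$
This proves the last assertion of (i) and forward completeness. For $\nu=0$, the function $y:=|z|e^{-B}$ satisfies $\dot y\le-e^{-2\pi m}y^{2m+1}$, and integration yields (4.4).

(ii) The first sentence follows from (i) and standard properties of analytic flows. Since $h(z)=O(|z|^3)$, we have $F(z)=z+O(|z|^3)$, which gives the bound on $F'$. By (4.3),
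$$\tfrac d{dt}(r_1-r_2)=\big(b-a-(r_1+r_2)^2\big)(r_1-r_2),$$
and $b\le r_1r_2$ implies $\dot\Delta\le-|z|^2\Delta$. It remains to note that $|\Phi_t(z)|\ge c|z|$ for $t\in[0,1]$ and $|z|\le R+1$. $\square$

For a trajectory of (2.2) we call
$$E(k):=\sum_{j=0}^{k-1}|u(j)|^2$$
its *effort* up to time $k$. We first bound how far a given effort can move the state.

**Lemma 4.2:** For a sufficiently large $C$, define $\omega\in\mathcal K$ by $\omega(0):=0$ and
$$\omega(\delta):=C\Big(\big(\log(2+1/\delta)\big)^{-1/q}+\sqrt\delta\Big). \tag{4.6}$$
Then all trajectories of (2.2) satisfy $|x(k)|\le\phi(|x_0|,k)+\omega(E(k))$ for all $k$.

**Proof.** Let $\varepsilon\in(0,1]$, $T:=\lceil(R/\varepsilon)^{2m}\rceil$ and $\xi:=\exp(-C_1\varepsilon^{-q})$, with $C_1\ge1$ to be chosen. Suppose that $|u(j)|\le\xi$ for $j<k$, and put $e_j:=|x(j)-\Phi_j(x_0)|$. Then $e_1\le\xi$. If $j\ge1$ and $e_j\le\varepsilon$, both $x(j)$ and $\Phi_j(x_0)$ have norm at most $Rj^{-1/(2m)}+\varepsilon$, and (4.5) gives
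$$e_{j+1}\le\big(1+C(j^{-1/m}+\varepsilon^2)\big)e_j+\xi.$$
We have $\sum_{j=1}^T(j^{-1/m}+\varepsilon^2)\le C\varepsilon^{-q}$. Thus, if $C_1$ is large enough, independently of $\varepsilon$, induction yields
$$e_j\le T\xi\exp(C\varepsilon^{-q})\le\varepsilon\qquad\text{for }j\le\min\{k,T\}.$$
For $k\le T$ we conclude $|x(k)|\le\phi(|x_0|,k)+\varepsilon$. For $k>T$ we apply the same argument from time $k-T$ and obtain $|x(k)|\le2\varepsilon$.

If $0<E(k)\le e^{-2C_1}$, the lemma follows by choosing $\varepsilon$ such that $\xi^2=E(k)$. If $E(k)$ is larger, it follows from $|x(k)|\le R+\sqrt{E(k)}$. The case $E(k)=0$ is (4.4). $\square$

The next lemma shows that with little effort the state can grow only slowly. We set $\kappa:=2R$.

**Lemma 4.3:** Let $r\in(0,1]$ and $i<j$. If a trajectory of (2.2) satisfies $|x(i)|\le r$ and $|x(j)|\ge\kappa r$, then
$$(j-i)\,E(j)\ge c\,r^{2m}.$$

**Proof.** By the Cauchy–Schwarz inequality, it suffices to prove $\sum_{k=i}^{j-1}|u(k)|\ge cr^m$.

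Let $\zeta:=z_1\bar z_2$. Along the flow we have $\dot\zeta=(a-b)(-2+\mathrm i)\zeta$. For $\zeta\ne0$, the argument $\vartheta=\theta-\psi$ of $\zeta$ satisfies
$$b=\tfrac12|\zeta|\big(\cos\vartheta-\cos(\theta+\psi)\big)\le\tfrac14|z|^2(1+\cos\vartheta).$$
Put $w:=r^{m-1}$ and $\Omega:=[\pi-w,\pi+w]+2\pi\mathbb Z$. Then
$$\vartheta\in\Omega,\quad|z|\ge r\quad\Longrightarrow\quad b\le|z|^2w^2/8\le a. \tag{4.7}$$
Choose a $2\pi$-periodic $C^1$ function $\chi$ with values in $[0,2\pi]$ such that $-2\pi/w\le\chi'\le1$ and $\chi'=1$ outside $\Omega$. For instance, $1-\chi'$ can be a tent function of integral $2\pi$ on each component of $\Omega$. Define
$$W_0(z):=2\Delta(z)^2+2|\zeta|e^{2\chi(\vartheta)},\qquad W:=\max\{W_0,R^2r^2\},$$
where the second summand of $W_0$ is $0$ for $\zeta=0$. Since $|z|^2=2\Delta^2+2|\zeta|$, we have $|z|^2\le W_0(z)\le R^2|z|^2$.

Wherever $W_0>R^2r^2$ we thus have $|z|>r$. There, either $\zeta$ vanishes identically along the flow, or (4.7) yields
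$$\tfrac d{dt}\log\big(|\zeta|e^{2\chi(\vartheta)}\big)=-2(1-\chi'(\vartheta))(a-b)\le0.$$
As $\Delta$ is nonincreasing, too, it follows that $W(F(z))\le W(z)$ for all $z$.

The function $\zeta\mapsto|\zeta|e^{2\chi(\arg\zeta)}$ has Lipschitz constant at most $C/w$. Hence $W$ has Lipschitz constant at most $Cr/w=Cr^{2-m}$ on the ball of radius $(e^\pi\kappa+1)r$ around $0$. We may assume that $j$ is the first time after $i$ with $|x(j)|\ge\kappa r$. We may also assume $|u(k)|\le r$ for $i\le k<j$, since otherwise there is nothing to prove. Then $F(x(k))$ and $x(k+1)$ lie in this ball for $i\le k<j$, and
$$3R^2r^2\le W(x(j))-W(x(i))\le Cr^{2-m}\sum_{k=i}^{j-1}|u(k)|.\qquad\square$$

Given enough time, on the other hand, small points of the cone can be reached with exponentially small effort. We define
$$n(r):=\exp\big(\tfrac14(e^{9\pi}r)^{-q}\big),\qquad\eta(r):=\frac{\log n(r)}{n(r)}, \tag{4.8}$$
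and let $\hat r\in(0,1)$ be the radius with $n(\hat r)=9$. The function $n$ is decreasing, and $\eta(r)$ tends to $0$ faster than any power of $r$ as $r\to0$.

**Lemma 4.4:** Let $r\in(0,\hat r]$, $x_0\in\mathbb R^4$, $|y|\le r$, and let $k\ge n(r)$ be an integer. Then there is a trajectory of (2.2) with $x(0)=x_0$, $x(k)=y$ and
$$E(k)\le2\Delta(y)^2+C\eta(r).$$

**Proof.** It suffices to treat $y\in\mathcal C$. For general $y$ we steer to a nearest point $y'\in\mathcal C$ and add $y-y'$ to the last control. Write $n=n(r)$, $\tau:=\lfloor n/3\rfloor$ and $\nu:=(\log n)/\tau$. Then
$$1/n\le\nu\le1,\qquad\nu\le C\eta(r),\qquad e^{-\nu\tau}=1/n,\qquad e^{9\pi}r\le1.$$

*Step 1: sampling.* Consider a right continuous path with $|z(t)|\le e^\pi R$ which solves $\dot z=h(z)\pm\nu z$ apart from finitely many jumps. Its values at the integers form a trajectory of (2.2) with controls $u(j)=z(j+1)-F(z(j))$. By Gronwall's inequality,
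$$|u(j)|\le C\Big(\nu\int_j^{j+1}|z(t)|\,dt+\text{total size of the jumps in }(j,j+1]\Big). \tag{4.9}$$

*Step 2: from $x_0$ to the origin.* After one step with $u=0$ the state has norm at most $R$. We then sample the solution of $\dot z=h(z)-\nu z$ for $\tau$ steps. By Lemma 4.1(i) and (4.9), this takes effort at most $C\nu^2\sum_{j\ge0}e^{-2\nu j}\le C\nu$ and ends at a point of norm at most $C/n$. One more step, of effort at most $C/n^2$, leads to $0$.

*Step 3: from the origin to $y$.* We may assume $y\ne0$. We construct a path on $[-\tau,0]$ in $\mathcal C$ by solving (4.2) backwards from $z(0)=y$. Words such as "first" and "next" refer to this direction of time. On $\mathcal C$, equations (4.3) state that
$$\dot\theta=|z|^{2m},\qquad\dot\psi=\tfrac12|z|^2\sin\theta\sin\psi,\qquad H:=\log|z|+\theta-\psi-\nu t\ \text{ is constant}.$$
We call $t<0$ a *checkpoint* if $\theta(t)=j\pi$ for an integer $j$. If at a checkpoint $|\psi-i\pi|\le1/n$ for an integer $i$, we reset $\psi$ to
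$$i\pi\quad\text{if }i-j\text{ is odd},\qquad\quad i\pi-1/n\quad\text{if }i-j\text{ is even},$$
and rescale $z$ so that $H$ keeps its value. We speak of odd and even resets, and call the piece between two consecutive checkpoints a *half turn*.

Consider a half turn on which $|z|\le e^{9\pi}r$ and which begins with $\operatorname{dist}(\psi,\pi\mathbb Z)\ge1/n$. The variable $s:=\log|\tan(\psi/2)|$ satisfies
$$ds/d\theta=\tfrac12|z|^{-q}\sin\theta,$$
so it changes by at least $(e^{9\pi}r)^{-q}=4\log n\ge2\log(2n)$. Since $\operatorname{dist}(\psi,\pi\mathbb Z)\ge1/n$ implies $|s|<\log(2n)$, the half turn ends with $\operatorname{dist}(\psi,\pi\mathbb Z)<1/n$. As long as $|z|\le e^{9\pi}r$, we therefore have the following rules.

- A checkpoint without a reset is followed by one with a reset.
- After an odd reset $\psi$ is constant, so the next reset is even.
- After an even reset $\sin\theta\sin\psi>0$, so $\psi$ decreases in backward time and ends within $1/n$ of $(i-1)\pi$. The next reset is again even, with the same value of $i-j$.

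Thus from the third checkpoint on there is an even reset at every checkpoint, and $\theta-\psi$ has the same value after each of them. On the initial piece and on each half turn, $\theta$ and $\psi$ vary by at most $\pi$ each, whatever the size of $z$. A reset changes $\psi$ by at most $2/n$. Hence $\theta-\psi$ differs from its value at $t=0$ by at most $8\pi+6/n<9\pi$, and the constancy of $H$ gives
$$|z(t)|\le e^{9\pi}r\,e^{\nu t}\le e^{\nu t}. \tag{4.10}$$
On a given half turn, this bound uses only the outcome of the preceding half turns. By induction over the half turns, the path exists and satisfies (4.10) on all of $[-\tau,0]$.

Because $\dot\theta\le1$, the checkpoints are at least $\pi$ apart. A jump at time $t$ has size at most $Ce^{\nu t}/n$. By (4.9), the sampled path has $|u(j)|\le C\nu e^{\nu j}$ for $j=-\tau,\dots,-1$, so its effort is at most $C\nu$. Its initial point has norm at most $1/n$ and is reached from $0$ in one step with effort at most $1/n^2$.

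Steps 2 and 3 together take $2\tau+3\le n\le k$ time steps. The remaining time is spent at the origin with $u=0$. $\square$

## 5 The discrete time case

We equip the system of Section 4 with the stage cost
$$\ell(x,u):=|u|^2+\mu|x|^2-\mu|F(x)+u|^2,\qquad0<\mu\le1/(4R^2). \tag{5.1}$$
It is real analytic, and it is a strongly convex quadratic function of $u$. The state terms telescope:
$$J_N(x_0,u)=E(N)+\mu|x_0|^2-\mu|x(N)|^2. \tag{5.2}$$

We do not know the optimal trajectories explicitly, and they need not lie in the cone. The following lemma requires only two of their properties. They end away from the origin after little effort, and each initial piece is, up to a factor $Q$, as cheap as the trajectory from Lemma 4.4.

**Lemma 5.1:** For each $Q\ge1$ there is $r_Q\in(0,\hat r]$ such that for each $\bar r\in(0,r_Q]$ there are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$ and consider a trajectory of (2.2) such that

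(a) $|x(N)|\ge\bar r$ and $E(N)\le\bar r^{\,4m+5}$,

(b) $E(k)\le Q\big(\Delta(x(k))^2+\eta(r)\big)$ whenever $0<r\le\hat r$, $n(r)\le k\le N$ and $|x(k)|\le r$.

Then
$$|x(k)|\ge c\,\big(\log(N-k+2)\big)^{-1/q}\qquad\text{whenever }0\le N-k\le N/(\log N)^4. \tag{5.3}$$

**Proof.** Constants with the index $Q$ depend only on $m$ and $Q$. The main part of the proof is the implication
$$r\le\bar r,\quad n(r)\le k\le N,\quad|x(k)|\le\kappa^{-2}r\quad\Longrightarrow\quad N-k\ge c_Q\frac{n(r)}{(\log n(r))^3}. \tag{5.4}$$

*Step 1: crossing times.* Assume the left hand side of (5.4). Put $\varepsilon_i:=\kappa^{i-2}r$ and let $I\ge2$ be maximal with $\varepsilon_I\le\bar r$. For $0\le i<I$ let $t_i$ be the last time with $|x(t_i)|\le\varepsilon_i$, and let $s_i$ be the first time after $t_i$ with $|x(s_i)|\ge\varepsilon_{i+1}$. By (a) these times exist, and $k\le t_0\le\dots\le t_{I-1}<N$.

Set $E_i:=E(t_i+1)$ for $i<I$ and $E_I:=E(N)$. Since $s_i\le t_{i+1}+1$ for $i<I-1$, we have $E(s_i)\le E_{i+1}$ for all $i<I$. Lemma 4.3 gives
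$$s_i-t_i\ge c\,\varepsilon_i^{2m}/E_{i+1}. \tag{5.5}$$

*Step 2: before a long crossing the effort is exponentially small.* We show for $1\le i<I$ that
$$E_i>2Q\eta(\varepsilon_{i+1})\quad\Longrightarrow\quad s_i-t_i\le C_Q\,\varepsilon_i^{-2m-2}. \tag{5.6}$$
We may assume $s_i>t_i+1$. Write $\Delta_j:=\Delta(x(j))$ and $\lambda:=c_1\varepsilon_i^2\in(0,1)$, and let $t_i<j<s_i$. Then $\varepsilon_i<|x(j)|<\varepsilon_{i+1}$ and $j\ge n(r)\ge n(\varepsilon_{i+1})$. Since $E(j)\ge E_i>2Q\eta(\varepsilon_{i+1})$, condition (b) yields
$$\Delta_j^2\ge E(j)/(2Q). \tag{5.7}$$
On the other hand, (4.5) gives $\Delta_{j+1}\le(1-\lambda)\Delta_j+|u(j)|$, and hence by convexity
$$\Delta_{j+1}^2\le(1-\lambda)\Delta_j^2+|u(j)|^2/\lambda.$$
Therefore $G_j:=E(j)-\lambda\Delta_j^2$ satisfies $G_{j+1}-G_j\ge\lambda^2\Delta_j^2$. Inserting first $\lambda\Delta_j^2\ge E_i-G_j$ and then (5.7) with $E(j)\ge G_j$, we obtain
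$$E_i-G_{j+1}\le(1-\lambda)(E_i-G_j),\qquad G_{j+1}\ge\Big(1+\frac{\lambda^2}{2Q}\Big)G_j.$$

Put $P:=\log(2/E_i)$, so that $0<P\le\log n(\varepsilon_{i+1})\le C\varepsilon_i^{-q}$. At $j=t_i+1$ we have $E_i-G_j=\lambda\Delta_j^2\le1$. By the first inequality, $G_j\ge E_i/2$ holds after $\lceil P/\lambda\rceil$ steps. By the second, more than $4QP/\lambda^2$ further steps would lead to $G_j>1$, which contradicts $G_j\le E(N)\le1$. Thus
$$s_i-t_i\le2+P/\lambda+4QP/\lambda^2\le C_Q\,\varepsilon_i^{-q-4}.$$
Since $q+4=2m+2$, this is (5.6).

*Step 3: induction over the scales.* We claim that $E_i\le\varepsilon_i^{4m+4}$ for $i=I,I-1,\dots,1$, provided $r_Q$ is small enough. For $i=I$ this follows from (a) and $\bar r<\kappa\varepsilon_I$ if $r_Q\le\kappa^{-4m-4}$. If the claim holds for $i+1$, then (5.5) gives
$$s_i-t_i\ge c\,\kappa^{-4m-4}\varepsilon_i^{-2m-4}.$$
For small $r_Q$ this exceeds the bound in (5.6), so $E_i\le2Q\eta(\kappa\varepsilon_i)$. Again for small $r_Q$, the last expression is at most $\varepsilon_i^{4m+4}$. All three restrictions on $r_Q$ depend only on $m$ and $Q$.

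The final step of this induction gives $E_1\le2Q\eta(r)$. By (5.5) with $i=0$,
$$N-k\ge s_0-t_0\ge c_Q\,r^{2m}/\eta(r).$$
As $r^{2m}=c(\log n(r))^{-m/(m-1)}\ge c(\log n(r))^{-2}$, this proves (5.4).

*Step 4: conclusion.* With $c_Q$ from (5.4), choose $n_1\ge n(\bar r)$ such that $c_Qn/(\log n)^3>\sqrt n$ for all $n\ge n_1$. Choose $N_0\ge2n_1$ such that for all $N\ge N_0$,
$$c_Q\frac{N/2}{(\log(N/2))^3}>\frac N{(\log N)^4}.$$
Given $j=N-k\le N/(\log N)^4$, define $r\le\bar r$ by $n(r)=\min\{N/2,\,n_1+j^2\}$. Then $k\ge N/2\ge n(r)$, and the right hand side of (5.4) is false. Hence
$$|x(k)|>\kappa^{-2}r\ge c\big(\log(n_1+j^2)\big)^{-1/q},$$
which implies (5.3). $\square$

We can now state the main result. Its constants may depend on $m$ and $\mu$, but not on the horizon or the initial state.

**Theorem 5.2:** For each integer $m\ge2$ there is $\mu_0>0$ such that for all $\mu\in(0,\mu_0]$ the problem (2.1), with $F=\Phi_1$ and the stage cost (5.1), has the following properties.

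(i) Assumptions 2.3, 2.4 and 3.1 hold, with $\rho(N)=C(N+1)^{-p}$ for some $p>0$.

(ii) $V_\infty(x)=\mu|x|^2$, and $u\equiv0$ is the only infinite horizon optimal control. In particular, the infinite horizon optimal trajectories satisfy $|x(k)|\le Rk^{-1/(2m)}$ for $k\ge1$.

(iii) The estimates (2.3) and (2.4) hold for all initial states, with $\phi$ from (4.4), $\omega$ of the form (4.6) and $\gamma=\rho$. Finite horizon optimal trajectories exist and satisfy
$$|x(k)|\le\phi(|x_0|,k)+C\big(\log(N-k+2)\big)^{-1/q},\qquad0\le k\le N. \tag{5.8}$$

(iv) There is $N_0$ such that every optimal trajectory of horizon $N\ge N_0$ satisfies
$$|x(k)|\ge c\big(\log(N-k+2)\big)^{-1/q}\qquad\text{whenever }0\le N-k\le N/(\log N)^4. \tag{5.9}$$

**Proof.** For $N\in\mathbb N$ we have $|x(N)|^2\le2R^2+2E(N)$, so (5.2) gives
$$J_N(x_0,u)\ge\tfrac12E(N)+\mu|x_0|^2-2\mu R^2,\qquad J_N(x_0,0)\le\mu|x_0|^2. \tag{5.10}$$
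Hence $J_N$ is coercive in $u$ and optimal controls exist. Moreover,
$$K_N(x):=V_N(x)-\mu|x|^2\in[-2\mu R^2,0],$$
and $\delta$-optimal trajectories satisfy $E(N)\le2\delta+4\mu R^2\le2\delta+1$. In particular, optimal trajectories satisfy $|x(k)|\le R+1$ for $k\ge1$.

*Proof of (ii).* If $E(\infty)=\infty$, then $J_\infty=\infty$ by (5.10). Otherwise Lemma 4.2, applied from time $i$, gives $\limsup_k|x(k)|\le\omega(E(\infty)-E(i))$ for every $i$, so $x(k)\to0$. In both cases
$$J_\infty(x_0,u)=\mu|x_0|^2+E(\infty), \tag{5.11}$$
and (ii) follows from (4.4).

*Proof of (i).* Assumption 2.3 follows from (5.10), (5.11) and the bound $|x(k)|\le R+\sqrt{E(k)}$ for $k\ge1$. Assumption 3.1 holds because $\ell$ has the form (3.1). For Assumption 2.4 we show that for large $N$,
$$K_{N'}(x')\le K_{N''}(x'')+CN^{-p}\qquad\text{for all }N',N''\ge N\text{ and }x',x''\in\mathbb R^4. \tag{5.12}$$
By symmetry, this implies that $K_N$ converges uniformly to a constant $K$ at the stated rate.

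Take an optimal trajectory of horizon $N''$ from $x''$ and put $M:=\lfloor\sqrt N/2\rfloor$. Split its last $2M^2\le N/2$ steps into $M$ blocks of length $2M$. One of the blocks has effort at most $1/M$. For the $M$ times $k$ in the second half of this block, Lemma 4.2, applied from the beginning of the block, yields
$$|x(k)|\le RM^{-1/(2m)}+\omega(1/M)\le C(\log N)^{-1/q}. \tag{5.13}$$
By (4.5) and $\Delta(z)\le|z|$, the numbers $\Delta_k:=\Delta(x(k))$ satisfy $\Delta_{k+1}\le\Delta_k-c_1\Delta_k^3+|u(k)|$. Summing over these $M$ times gives $c_1\sum\Delta_k^3\le R+2$. We can thus fix one of them with $\Delta_k\le CM^{-1/3}$.

Choose $p\in(0,1/4]$, independently of $N$, so small that the radius $r$ defined by $n(r)=N^{2p}$ is at least the right hand side of (5.13). This is possible because $r=e^{-9\pi}(8p\log N)^{-1/q}$. For large $N$ we have $r\le\hat r$ and $N'-(N''-k)\ge N/2\ge n(r)$. By Lemma 4.4 we can steer $x'$ to $x(k)$ in $N'-(N''-k)$ steps with effort at most
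$$CM^{-2/3}+C\eta(r)\le CN^{-p}.$$
Appending the last $N''-k$ steps of the optimal trajectory and using (5.2) proves (5.12).

*Proof of (iii).* Estimate (2.3) follows from (5.11) and Lemma 4.2. For a $\delta$-optimal trajectory of horizon $N$ and $k<N$, we argue as in [10, Theorem 5.5]. By (5.2),
$$E(k)+K_{N-k}(x(k))\le K_N(x_0)+\delta.$$
Thus $E(k)\le\delta+\rho(N)+\rho(N-k)$, and Lemma 4.2 gives (2.4). For $k=N$, (2.4) follows from $|x(N)|\le R+\sqrt{2\delta+1}$ after enlarging the constant in (4.6). Letting $\delta\to0$ in (2.4) yields (5.8).

*Proof of (iv).* We verify the hypotheses of Lemma 5.1. By (5.2), each initial piece of an optimal trajectory has minimal effort among all trajectories of the same length with the same endpoints. Lemma 4.4 therefore gives (b), with a constant $Q$ which depends only on $m$.

For (a), define $r_\mu$ by $n(r_\mu)=\mu^{-2}$, so that
$$r_\mu=e^{-9\pi}\big(8\log(1/\mu)\big)^{-1/q},\qquad\eta(r_\mu)=2\mu^2\log(1/\mu). \tag{5.14}$$
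Let $N\ge\mu^{-2}$ and apply Lemma 4.4 to a point $y\in\mathcal C$ with $|y|=r_\mu$. The constant in that lemma does not depend on $\mu$. For small $\mu$, every optimal trajectory thus satisfies
$$-\mu|x(N)|^2\le K_N(x_0)\le C\eta(r_\mu)-\mu r_\mu^2\le-\mu r_\mu^2/4. \tag{5.15}$$
Hence $|x(N)|\ge\bar r:=r_\mu/2$. By (5.14), for small $\mu$ we also have $\bar r\le r_Q$ and $E(N)\le4\mu R^2\le\bar r^{\,4m+5}$. Now Lemma 5.1 gives (5.9). $\square$

The theorem limits several possible improvements of the known results. Part (iii) of the following corollary concerns strict dissipativity, the usual sufficient condition for the turnpike property [11].

**Corollary 5.3:** Consider a problem from Theorem 5.2 and let $\mathbb X_b$ be the closed unit ball.

(i) For all sufficiently small $\varepsilon>0$,
$$c\,\varepsilon^{-2m}\le C^\infty_{0,\varepsilon,\mathbb X_b}\le C\varepsilon^{-2m},\qquad\exp\big(c\,\varepsilon^{-(2m-2)}\big)\le C^{fin}_{0,\varepsilon,\mathbb X_b}\le\exp\big(C\varepsilon^{-(2m-2)}\big).$$
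Since $m$ is arbitrary, Theorem 3.2 becomes false if $A^T$ is replaced by $A^{T^s}$ for any $s<1$, even for $\delta=0$ and real analytic data on $\mathbb R^4$.

(ii) If (2.3) holds on $\mathbb X_b$ with any $\tilde\phi\in\mathcal{KL}$ and $\tilde\omega\in\mathcal K$, then $\tilde\omega(\delta)\ge c(\log(1/\delta))^{-1/q}$ for all sufficiently small $\delta>0$.

(iii) Suppose that a locally bounded $\lambda:\mathbb R^4\to\mathbb R$ and $\alpha\in\mathcal K$ satisfy
$$\ell(x,u)+\lambda(x)-\lambda(F(x)+u)\ge\alpha(|x|)\qquad\text{for all }x,u.$$
Then $\alpha(\varepsilon)\le\exp(-c\,\varepsilon^{-q})$ for all sufficiently small $\varepsilon>0$.

**Proof.** (i) The upper bounds follow from (4.4) and (5.8). For $x_0=(1,1)/\sqrt2\in\mathbb C^2$ we have $b=D=0$ along the flow, so $|\Phi_t(x_0)|=(1+2mt)^{-1/(2m)}$. This gives the first lower bound. The second follows from (5.9) by taking $N$ large. In Theorem 3.2 the choice $T=\lceil(2R/\varepsilon)^{2m}\rceil$ is admissible for every $S$. For $0<s<1-1/m$, the resulting bound $\varepsilon^{-2}A^{T^s}\le\exp(C\varepsilon^{-2ms})$ would contradict the lower bound as $\varepsilon\to0$.

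(ii) Define $r$ by $n(r)=\delta^{-2}$. For small $\delta$, Lemma 4.4 steers $x_0=0$ to a point of $\mathcal C$ of norm $r$ with effort at most $C\eta(r)\le\delta$. Continued by $u=0$, this trajectory is $\delta$-optimal by (5.11). Since $\tilde\phi(0,k)=0$, we get $\tilde\omega(\delta)\ge r$.

(iii) Summing the inequality along an optimal trajectory from $0$ gives
$$\sum_{k=0}^{N-1}\alpha(|x(k)|)\le V_N(0)+\lambda(0)-\lambda(x(N)),$$
which is bounded independently of $N$. By (5.9), for small $\varepsilon$ and large $N$ at least $\exp(c\,\varepsilon^{-q})$ of the summands are at least $\alpha(\varepsilon)$. The assertion follows after decreasing $c$. $\square$

These statements are consistent with the equivalence theorems of [10]. A finite horizon optimal trajectory, continued by $u=0$, is $1$-optimal on the infinite horizon, so $C^\infty_{1,\varepsilon,\mathbb X_b}$ is exponentially large as well. The slow behavior is present in the infinite horizon problem, but only among the approximately optimal trajectories. In (2.4) it enters through $\omega$, while $\phi$ and $\gamma$ both decay algebraically.

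## 6 The continuous time case

In continuous time the time-one map is not needed and all data become polynomial. For real $T>0$ and $v\in L^2(0,T;\mathbb R^4)$ we consider
$$\underset{v}{\text{minimize}}\ \int_0^T\Big(|v|^2-2\mu\langle z,h(z)+v\rangle\Big)dt,\qquad\dot z=h(z)+v,\quad z(0)=z_0, \tag{6.1}$$
where $\langle\cdot,\cdot\rangle$ is the scalar product of $\mathbb R^4$. For $T=\infty$ we admit locally square integrable controls and take the upper limit of the cost. For $m=2$ the dynamics have degree five, and the two rates in the next theorem are $t^{-1/4}$ and $(\log(T-t+2))^{-1/2}$.

**Theorem 6.1:** For each integer $m\ge2$ and each sufficiently small $\mu>0$ there are $c,T_0>0$ such that the following holds for all $|z_0|\le1$.

(i) For $T=\infty$ the only optimal control is $v=0$, and the optimal trajectory satisfies $|z(t)|\le Rt^{-1/(2m)}$ for $t>0$.

(ii) For $T_0\le T<\infty$ optimal controls exist, and every optimal trajectory satisfies
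$$|z(t)|\ge c\big(\log(T-t+2)\big)^{-1/q}\qquad\text{whenever }0\le T-t\le\frac{T}{2(\log T)^4}.$$

**Proof.** The cost equals $\int_0^T|v|^2dt+\mu|z_0|^2-\mu|z(T)|^2$. For $|z|\ge1$,
$$\tfrac d{dt}|z|^2\le|z|^4-2|z|^{2m+2}+|z|^2+|v|^2\le|v|^2.$$
Hence solutions exist globally, $|z(t)|^2\le1+\int_0^t|v|^2ds$, and the cost is at least
$$(1-\mu)\int_0^T|v|^2dt+\mu|z_0|^2-\mu. \tag{6.2}$$
Moreover, by Gronwall's inequality,
$$|z(t+s)-\Phi_s(z(t))|^2\le C\int_t^{t+s}|v|^2,\qquad0\le s\le1, \tag{6.3}$$
where $C$ depends only on $m$ and on a bound for $|z(\cdot)|$.

(i) If $v\notin L^2(0,\infty)$, the cost is infinite by (6.2). Otherwise $z$ is bounded, and by (6.3) its values at the integers form a trajectory of (2.2) with finite effort. As in the proof of Theorem 5.2(ii) these values tend to $0$, and by (6.3) so does $z(t)$. The cost is therefore $\mu|z_0|^2+\int_0^\infty|v|^2dt$, which proves (i).

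(ii) By (6.2), minimizing sequences are bounded in $L^2$. Weak convergence of the controls implies uniform convergence of the trajectories, so an optimal control exists. Comparison with $v=0$ shows that for $\mu\le1/2$ it satisfies $\int_0^T|v|^2dt\le2\mu$, and hence $|z|\le2$. In the rest of the proof the constants $C$ depend only on $m$.

We need continuous time versions of the trajectories $(\tilde x,\tilde u)$ from Lemma 4.4 with $|\tilde x(0)|\le2$. Their effort is bounded, so they stay in a fixed ball. The interpolation
$$\tilde z(j+s):=\Phi_s(\tilde x(j))+s\,\tilde u(j),\qquad0\le s\le1,$$
therefore solves $\dot{\tilde z}=h(\tilde z)+\tilde v$ with $|\tilde v(j+s)|\le C|\tilde u(j)|$. Thus $\int|\tilde v|^2$ is at most $C$ times the effort of $\tilde u$.

Let $\lfloor T\rfloor\ge\mu^{-2}$. We compare the optimal control with the one which vanishes up to time $T-\lfloor T\rfloor$ and then follows such an interpolation to a point of $\mathcal C$ of norm $r_\mu$. As in (5.15), this shows $|z(T)|\ge r_\mu/2$ for small $\mu$.

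Now fix $t$ as in the statement and put $t_0:=t-\lfloor t\rfloor$, $N:=\lfloor T-t_0\rfloor$ and $x(k):=z(t_0+k)$ for $0\le k\le N$. By (6.3), this is a trajectory of (2.2) with
$$E(k)\le C\int_{t_0}^{t_0+k}|v|^2\le C\mu.$$
By optimality, $v$ minimizes this integral among all controls which steer $x(0)$ to $x(k)$ in time $k$. Interpolating the trajectory from Lemma 4.4 hence gives condition (b) of Lemma 5.1, with $Q$ depending only on $m$.

Again by (6.3), $|z(T)|\le e^\pi|x(N)|+C\sqrt\mu$. In view of (5.14), for small $\mu$ condition (a) holds with $\bar r:=e^{-\pi}r_\mu/4\le r_Q$. For large $T$ we have $N\ge N_0$ and $T/2\le N\le T$, so that $k:=\lfloor t\rfloor$ satisfies
$$0\le N-k\le T-t\le N/(\log N)^4.$$
Since $x(k)=z(t)$, the assertion follows from (5.3). $\square$

## 7 Conclusions

The equivalence of the robust finite and infinite horizon turnpike properties does not extend to algebraic rates of optimal trajectories. Even for fully actuated systems with analytic or polynomial data and a cost which is strongly convex in the control, algebraic convergence on the infinite horizon can go together with logarithmic leaving arcs. In the discrete time class of Theorem 3.2 at most one exponential is lost, and the first power of $T$ in the exponent cannot be replaced by a smaller one. The information on approximately optimal trajectories which is used in [10] can thus not be replaced by regularity of the data without a loss of this kind.

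Our examples have four states, a stage cost of indefinite sign and an equilibrium which is not exponentially stable. We leave open whether analytic examples exist in dimension two or three, and how close to $2m$ the exponent $2m-2$ in Corollary 5.3(i) can be brought for a fixed infinite horizon rate.
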